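\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cor}{cor}

\title{A Dichotomy for Generalization Error Bounds\\ with Markov Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

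\begin{document}
\maketitle

\begin{abstract}
We determine the classes of binary classifiers for which the spectral gap $\gamma$ of a Markov dataset controls the generalization error, with no mixing time and no bound on the number of states. As in the classical theory for independent samples, the law of the data may vary with time. There are only two cases, separated by a parameter that we call the trap dimension. If it is infinite, the worst-case error equals one for every sample size $n$ and every $\gamma<1$. If it is finite, a symmetrization inequality holds with a universal leading constant, and for large $\gamma n$ the worst-case error has the exact order $\sqrt{d/(\gamma n)}$, where $d$ is the VC dimension. Thus any nontrivial bound at a single sample size implies the optimal bound. Both cases occur in VC dimension two, and the symmetrization inequality of Truong (2022) is false as stated. The key element is an extraction lemma: every event that is not too unlikely for a weakly correlated chain contains all the trajectories of another weakly correlated hidden Markov chain. We give applications to deep networks, Bayesian averages and high-order chains. We also show that intermediate polynomial rates occur if only stationary data are allowed.
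\end{abstract}

\section{Introduction}
For independent samples, Vapnik and Chervonenkis \cite{VC} decided which classes of classifiers generalize. If the VC dimension $d$ is finite, training and prediction errors differ by $O(\sqrt{d/n})$. Otherwise no distribution-free bound exists. The proof rests on symmetrization, as do the bounds of Koltchinskii and Panchenko \cite{KP} for voting methods and neural networks.

For a Markov chain with spectral gap $\gamma$, the average of one fixed function concentrates as if there were $\gamma n$ independent samples \cite{JSF}. One would like the same statement uniformly over a class. The general methods, blocking and regeneration \cite{Yu,MR,KM,BP}, need mixing in total variation or a minorization condition. Deriving these from the gap brings in the size of the state space, as in Gamarnik's bound for VC classes \cite{Gam}. Bounds in terms of the gap are available when the class has additional structure, for example for networks with bounded weights \cite{AK} and for kernel classes \cite{KBVR}. VC classes converge uniformly along each fixed ergodic process \cite{AN}, but this gives no rate. Uniform convergence has also been studied under Dobrushin's condition \cite{DDDJ,Dob}, which a spectral gap does not imply.

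Truong \cite{Tru} proposed to extend the theory of \cite{KP} through a symmetrization inequality that holds for every bounded class and involves the transition kernel only through its gap. We show in Example \ref{ex:paths} that no such inequality exists. This leaves the question behind the proposal: for which classes does the spectral gap suffice, and what is the bound when it does? We answer it for binary classifiers and datasets whose law may vary with time. The upper bounds apply in particular to the stationary chains of \cite{Tru}. The converse uses the time variation, and Section \ref{sec:stat} shows that it has to.

\section{Preliminaries}
\subsection{Mathematical Backgrounds}
The letters $C,c$ denote positive universal constants, which may change from line to line. State spaces are finite, and no bound depends on their size. The maximal correlation $\cor(V,V')$ is the largest correlation between a function of $V$ and a function of $V'$. It equals the second singular value of the conditional expectation operator. The \emph{correlation} of a Markov chain $Z_1,\dots,Z_n$, not necessarily homogeneous, is
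\[
\lambda:=\max_t\cor(Z_t,Z_{t+1}),
\]
as in \cite{Pel}. The chain \emph{has gap} $\gamma\in(0,1]$ if $\lambda\le1-\gamma$. For a stationary chain with kernel $Q$ and law $\pi$, we have $\lambda=\|Q-E_\pi\|_{L_2(\pi)\to L_2(\pi)}$, where $E_\pi$ is averaging. This is the parameter of \cite{Tru}. By the Markov property,
\begin{equation}\label{eq:cor}
\cor\big((Z_1,\dots,Z_s),(Z_t,\dots,Z_n)\big)\le\lambda^{t-s}\qquad(s<t).
\end{equation}
We use the following known results.
\begin{itemize}
\item[(F1)] For any probability measure $P$ and $\epsilon\le1/2$, a class of VC dimension $d$ contains an $\epsilon$-net in $L_1(P)$ of size at most $\epsilon^{-C(d+1)}$ \cite{Hau}.
\item[(F2)] Let $(\Gamma_f)$ be a centered Gaussian process on a finite set, with $\Var(\Gamma_f-\Gamma_g)\ge\sigma_{fg}^2$. If $\Prob(|\xi_f-\xi_g|>u)\le2\exp(-u^2/\sigma_{fg}^2)$ for all $f\neq g$ and $u>0$, then $\E\max_{f,g}|\xi_f-\xi_g|\le C\,\E\max_f\Gamma_f$ \cite[Section 2.4]{Tal}.
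\item[(F3)] For a linear map $R$ from $\ell_\infty^m$ to a Hilbert space, there is a probability vector $\sigma$ with $\|Rg\|^2\le2\|R\|^2\sum_j\sigma_jg_j^2$ for all $g$. This is the little Grothendieck theorem \cite[Section 5]{Pis}.
\item[(F4)] For every $l$ there is a finite regular graph $\mathsf G_l$ of degree at least $4l$ and girth greater than $2l$ whose stationary random walk has gap $1/2$ \cite{LPS}.
\end{itemize}

\subsection{Problem settings}
Let $\F$ be a nonempty class of functions from a set $\calS$ to $\{0,1\}$, which we identify with subsets of $\calS$. In classification, $\calS$ consists of labelled examples and $\F$ of the error sets of the classifiers.

A \emph{Markov dataset with gap $\gamma$} is a sequence $X_t=\phi_t(Z_t)\in\calS$, $1\le t\le n$, where the chain $(Z_t)$ has gap $\gamma$. Independent emission noise and label noise can be included in $Z_t$ without increasing $\lambda$. Write $P^t$ for the law of $X_t$, and put
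\[
P:=\frac1n\sum_{t=1}^nP^t,\qquad P_n:=\frac1n\sum_{t=1}^n\delta_{X_t},\qquad \|P_n-P\|_\F:=\sup_{f\in\F}|P_nf-Pf|.
\]
The dataset is \emph{stationary} if $(Z_t)$ is stationary and $\phi_t$ does not depend on $t$. In that case $P$ is the stationary law. The Gaussian complexity is
\[
G_n(\F):=\E\sup_{f\in\F}\Big|\frac1n\sum_{t=1}^n g_tf(X_t)\Big|,
\]
where the $g_t$ are independent standard normal variables, independent of the data. By (F1) and Dudley's entropy bound, $G_n(\F)\le C\sqrt{(d+1)/n}$. The same holds for the Rademacher complexity $R_n(\F)$. The worst-case generalization error is
\[
U_n(\F,\gamma):=\sup\E\|P_n-P\|_\F,
\]
where the supremum is over Markov datasets of length $n$ with gap $\gamma$.

For each fixed $u:\calS\to[-1,1]$, such a dataset satisfies
\begin{equation}\label{eq:bern}
\Prob\big(|P_nu-Pu|>\epsilon\big)\le2\exp\Big(-\frac{\gamma n\epsilon^2}{4Pu^2+20\epsilon}\Big).
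\end{equation}
For time-dependent functions of a stationary chain, this follows from \cite[Theorem 1.1]{JSF}. The general case reduces to that one. Take states $(z_1,\dots,z_n)$ with the product of the laws of the $Z_t$. In one step, draw $z_1'$ afresh and draw each $z'_{t+1}$ from $z_t$ by the $t$-th kernel, independently. This chain is stationary, and it has gap $\gamma$ because maximal correlation tensorizes \cite{Wit}. Reading coordinate $t$ at time $t$ gives a copy of $(Z_t)$.

\begin{definition}
A \emph{trap} for $\F$ is a Markov dataset with gap $1/2$ such that every trajectory $\{X_1,\dots,X_r\}$ of positive probability is contained in a set $B$ with $P(B)\le2/3$, where $B$ or its complement belongs to $\F$. The set $B$ may depend on the trajectory. The \emph{trap dimension} $\tau(\F)$ is the supremum of the lengths $r$ of the traps, and is $0$ if there is none.
\end{definition}

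If $\F$ shatters $2r$ points, pair them up and draw one point uniformly from each pair, independently. This is a trap, so
\begin{equation}\label{eq:vc}
d\le2\tau(\F)+1.
\end{equation}

\subsection{Contributions}
\begin{itemize}
\item We prove that the spectral gap controls the generalization error exactly when the trap dimension is finite. For these classes we obtain a symmetrization inequality, the optimal VC rate and fast rates. For all other classes the worst-case error is one.
\item We prove an extraction lemma for Markov chains, which takes the place of exchanging samples with a ghost sample.
\item We show that networks built on a base class generalize exactly when the base class does, and we give bounds for Bayesian averages and high-order chains.
\item We construct classes that converge uniformly over stationary datasets at a polynomial rate with arbitrarily small exponent.
\end{itemize}

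\section{Main Results}
\subsection{Probabilistic Bounds for General Function Classes}
A trap is a complete failure of generalization, since every point of every trajectory is caught. We need to exclude much weaker failures, in which a set of negligible measure catches only a fraction $n^{-1/2}$ of the samples, or fewer. Such a set catches $r$ prescribed samples with polynomially small probability. Conditioning on this event can destroy both the Markov property and the gap. The following key lemma restores them.

\begin{lemma}[Extraction]\label{lem:key}
For every $r\ge2$ there is $A$ with $2\le A\le2^{Cr^2}$ such that the following holds for all $0<p\le1/2$. Let $Z_1,\dots,Z_r$ be a Markov chain with correlation at most $p^A$, and let $E$ be a set of trajectories of probability at least $p$. Then there are a Markov chain $T_1,\dots,T_r$ with gap $1/2$ and functions $Z_i'$ of $T_i$ such that
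\begin{itemize}
\item[(a)] $(Z_1',\dots,Z_r')\in E$ with probability one;
\item[(b)] for all $i$ and $B$, if $\Prob(Z_i\in B)\le p^A$ then $\Prob(Z'_i\in B)\le1/3$.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:key}. The lemma is a Markov counterpart of Erd\H{o}s's theorem that a dense hypergraph contains a complete multipartite one \cite{Erd}, and it starts from the same use of Jensen's inequality. Here the transitions may lie on a graph of large girth, so there is no product set to find. With the lemma we prove the main theorem in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\F$ have VC dimension $d$ and trap dimension $\tau$.

\emph{(i)} Suppose that $\tau<\infty$, and put $K:=2^{C(\tau+1)^2}$. Every Markov dataset with gap $\gamma$ and $\gamma n\ge2$ satisfies
\begin{equation}\label{eq:sym}
\E\|P_n-P\|_\F\le\frac C{\sqrt\gamma}\,G_n(\F)+\frac{K\log(\gamma n)}{\gamma n}.
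\end{equation}
For $0<\alpha\le1/2$ and $B_n:=K\log(\gamma n/\alpha)/(\gamma n)$, it also satisfies
\begin{equation}\label{eq:fast}
\Prob\Big(\exists f\in\F:\ Pf>P_nf+\sqrt{B_n\,P_nf}+B_n\Big)\le\alpha.
\end{equation}
If $d\ge2$ and $\gamma n\ge K^4$, then
\begin{equation}\label{eq:rate}
c\sqrt{\frac d{\gamma n}}\le U_n(\F,\gamma)\le C\sqrt{\frac d{\gamma n}}.
\end{equation}

\emph{(ii)} If $\tau=\infty$, then $U_n(\F,\gamma)=1$ for every $n\ge1$ and every $\gamma<1$.
\end{theorem}

\begin{corollary}
The following are equivalent: $\tau(\F)<\infty$; $U_n(\F,\gamma)<1$ for one $n$ and one $\gamma<1$; there is a constant $C_\F$ with $U_n(\F,\gamma)\le C_\F/\sqrt{\gamma n}$ for all $n$ and $\gamma$.
\end{corollary}

The trap dimension affects only the lower-order term of \eqref{eq:sym}. Some dependence on it is necessary, since the error on a trap is at least $1/3$. By \eqref{eq:rate}, the factor $\gamma^{-1/2}$ in \eqref{eq:sym} cannot be improved. If a homogeneous chain starts from $\nu$ instead of $\pi$, an event of stationary probability $\alpha$ has probability at most $\|d\nu/d\pi\|_2\sqrt\alpha$. So \eqref{eq:fast} also covers the initial distributions of \cite{Tru}, with $P$ the stationary law, at a logarithmic cost.

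\begin{example}[Paths]\label{ex:paths}
On the disjoint union of the graphs in (F4), let $\F$ consist of the vertex sets of the non-backtracking paths with $l$ vertices in $\mathsf G_l$, for all $l$. Take three points on such a path. By the girth condition, any member of $\F$ that contains the outer two contains the middle one. Hence $d\le2$.

The stationary walk $X_1,\dots,X_n$ on $\mathsf G_n$ does not backtrack with probability at least $3/4$. Its range is then a member of $\F$ of measure at most $1/4$. Therefore $\E\|P_n-P\|_\F\ge9/16$, and $\tau(\F)=\infty$. For this reversible chain, \cite[Lemma 1]{Tru} asserts the bound $2R_n(\F)+\sqrt{2/(n(1-\lambda))}=O(n^{-1/2})$. So that lemma is false, and changing its constants cannot repair it. Its proof inserts Rademacher signs between a process and an independent copy, which is not valid for dependent data.
\end{example}

\begin{example}[Lines]\label{ex:lines}
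Let $\F$ consist of the lines of all finite projective planes. This class has no brackets of bounded number, as it has no small families of containers \cite{BKMS}. Yet four samples are enough to see that $\tau(\F)<\infty$. Take $n=4$ and $\lambda\le\delta:=0.01$. If $\|P_4-P\|_\F>1-\delta$, one of two events occurs.

The first is that $X_1$ misses a line of $P^1$-measure above $1-4\delta$. Either there is only one such line, or all of them share a point of mass above $1-8\delta$. So this event has probability at most $8\delta$.

The second is that all four points lie on a line of measure below $4\delta$ under every $P^t$. If $\cor(V,V')\le\delta$, then $V$ and $V'$ coincide at a value $a$ with $\Prob(V=a)\le4\delta$ with probability at most $5\delta$. Apply this to $(X_1,X_2)$, to $(X_3,X_4)$, and to the two lines spanned by these pairs. The second event thus has probability at most $15\delta$.

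Hence $U_4(\F,0.99)<1$, and all the bounds of Theorem \ref{thm:main}(i) follow.
\end{example}

\subsection{Bounding the generalization error in deep neural networks}
As in \cite{KP,Tru}, consider a network whose first layer consists of neurons from a base class $\calH$, here with values in $\{0,1\}$. Let there be $k$ base neurons. The depth, weights and activations of the other layers are arbitrary. As their weights vary, these layers compute a family $\calB$ of maps $\Phi:\{0,1\}^k\to\{-1,1\}$. Let $\F$ be the class of error sets
\[
\{(x,y):\Phi(h_1(x),\dots,h_k(x))\ne y\},\qquad \Phi\in\calB,\quad h_1,\dots,h_k\in\calH.
\]

\begin{theorem}\label{thm:net}
If $\tau(\calH)<\infty$ and $K$ is the constant of Theorem \ref{thm:main} for $\calH$, then $\F$ satisfies \eqref{eq:sym} and \eqref{eq:fast} with $C(kK+\log|\calB|)$ in place of $K$. If $\tau(\calH)=\infty$ and the network can output $2h_1-1$, then $U_n(\F,\gamma)=1$ for all $n$ and all $\gamma<1$.
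\end{theorem}
\begin{proof}
For the first claim, combine Lemmas \ref{lem:disc}, \ref{lem:closure} and \ref{lem:bounds} of Appendix \ref{app:main}. For the second, give every example the label $-1$ and apply Theorem \ref{thm:main}(ii).
\end{proof}

\begin{proposition}
Fix an architecture with real inputs and unrestricted real weights, whose activations are definable in the real field with exponentiation, such as ReLU, sigmoid and softmax. The class of its error sets has finite trap dimension.
\end{proposition}
\begin{proof}
This structure is o-minimal \cite{Wil}, so the cutting lemma of \cite{CGS} applies. It gives a number $M$ with the following property. For any finitely supported $P$, the weight space can be covered by $M$ cells, on each of which the error indicator is independent of the weights, except on examples of total measure at most $1/6$. (The lemma is stated for uniform measures. Other measures are approximated by repeating points with a dummy coordinate.) Hence every set allowed in a trap lies in one of $2M$ fixed sets of measure at most $5/6$. One of these contains the whole trajectory with probability at least $1/(2M)$. By \eqref{eq:bern}, the length of the trap is at most $C\log(4M)$.
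\end{proof}

For ReLU networks with $w$ weights and $l$ layers, $d=O(wl\log w)$ \cite{BHLM}. So the error is at most $C\sqrt{wl\log w/(\gamma n)}$ once $\gamma n$ exceeds a number that depends only on the architecture. For these particular classes one could also argue with the brackets supplied by the cutting lemma. Example \ref{ex:lines} shows that this is not possible for general base classes.

\subsection{Generalization Error Bounds on Bayesian Deep Learning}
Let $\calH$ be a class with finite trap dimension and constant $K$. For a posterior distribution $\rho$ on $\calH$, put $h_\rho(x):=\int(2h(x)-1)\,d\rho(h)$.

\begin{theorem}
Fix $\delta\in(0,1]$ and $\alpha\in(0,1/2]$. For a labelled Markov dataset with $\gamma n\ge2$, with probability at least $1-\alpha$, every $\rho$ satisfies
\[
P\{yh_\rho(x)\le0\}\le P_n\{yh_\rho(x)\le\delta\}+\frac{C\sqrt K\log(\gamma n/\alpha)}{\delta\sqrt{\gamma n}}.
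\]
\end{theorem}
\begin{proof}
We use the sampling argument of \cite{SFBL}. Let $k=\lceil8\delta^{-2}\log(\gamma n)\rceil$. By Lemmas \ref{lem:disc}--\ref{lem:bounds}, the sets
\[
B=\Big\{(x,y):\frac yk\sum_{j=1}^k(2h_j(x)-1)\le\frac\delta2\Big\}
\]
satisfy \eqref{eq:fast} with constant $CkK$. Draw the $h_j$ independently from $\rho$. Hoeffding's inequality gives $P\{yh_\rho\le0\}\le\E P(B)+1/(\gamma n)$ and $\E P_n(B)\le P_n\{yh_\rho\le\delta\}+1/(\gamma n)$, where the expectations are over the $h_j$. Combining the three inequalities proves the claim.
\end{proof}

\section{Extension to High-Order Markov Chains}
An $m$-order chain becomes a first-order chain when consecutive states are grouped into overlapping windows. The overlap removes the one-step gap, so we assume instead that $\cor(Z_t,Z_{t+m})\le1-\gamma$ for all $t$. Each residue class of times modulo $m$ then gives a Markov dataset with gap $\gamma$, and $P_n-P$ is a convex combination of their deviations. If $\tau(\F)<\infty$, $d\ge2$ and $\gamma\lfloor n/m\rfloor\ge K^4$, then \eqref{eq:rate} yields
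\[
\E\|P_n-P\|_\F\le C\sqrt{\frac{dm}{\gamma n}}.
\]
A function of several independent chains is covered directly by Theorem \ref{thm:main}, since the joint chain has the smallest of their gaps \cite{Wit}.

\section{Restriction to Stationary Markov Chains}\label{sec:stat}
For independent samples, requiring identical distributions does not change the order of the worst-case error. For Markov datasets it does. Let $U_n^{\rm st}(\F)$ be the worst-case error over stationary datasets with gap $1/2$.

\begin{theorem}\label{thm:stat}
For every integer $k\ge7$ there are a class $\F_k$ and a constant $C_k$ such that, for all large $n$,
\[
\tfrac14n^{-3/k}\le U_n^{\rm st}(\F_k)\le C_k\,n^{-1/(8k^2)}.
\]
\end{theorem}

See Appendix \ref{app:stat} for the proof. These classes converge uniformly, but more slowly than $n^{-1/2}$. So the dichotomy of Theorem \ref{thm:main} is false if only stationary datasets are allowed.

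\section{Conclusions}
For binary classes, a spectral gap gives either no worst-case guarantee or the VC guarantee for $\gamma n$ independent samples, and the trap dimension decides which. We do not know whether $K$ can be taken polynomial in the trap dimension. We also leave open a description of all the rates that occur for stationary datasets, and a scale-sensitive version for real-valued classes.

\appendix
\section{Proof of Lemma \ref{lem:key}}\label{app:key}
We first record how to condition a chain on a product event.

\begin{lemma}\label{lem:clean}
Let $T_1,\dots,T_r$ be a Markov chain, and let $O_i$ be sets of states with $\Prob(T_i\in O_i\text{ for all }i)\ge\beta>0$. Suppose that for $2\le i\le r$ and every $v$ vanishing outside $O_i$,
\[
\Var\big(\E[v(T_i)\mid T_{i-1}]\big)\le\theta^2\,\E v(T_i)^2.
\]
Then there are $O_i'\subseteq O_i$ such that $\Omega:=\{T_i\in O_i'\text{ for all }i\}$ has probability at least $\beta/2$, and the chain conditioned on $\Omega$ is a Markov chain with correlation at most $2r\theta/\beta$.
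\end{lemma}
\begin{proof}
Start with $O_i'=O_i$. As long as some $x\in O_i'$ has $\Prob(\Omega\mid T_i=x)<\beta/(2r)$, delete it. This deletion lowers $\Prob(\Omega)$ by at most $\Prob(T_i=x)\beta/(2r)$, so the total loss is at most $\beta/2$. Conditioning on a product event preserves the Markov property.

Write $\E'$ for the conditional expectation given $\Omega$. By construction,
\begin{equation}\label{eq:norms}
\E[\one_{O_i'}u^2(T_i)]\le(2r/\beta)\,\Prob(\Omega)\,\E'u^2(T_i)\qquad\text{for all }i,u.
\end{equation}
Fix $i<r$. Put $a(x)=\Prob(T_j\in O'_j\ \forall j\le i\mid T_i=x)$ and $b(y)=\Prob(T_j\in O'_j\ \forall j>i\mid T_{i+1}=y)$. Then $a\le\one_{O_i'}$, $b\le\one_{O'_{i+1}}$, and
\[
\Prob(\Omega)\,\E'[u(T_i)v(T_{i+1})]=\E[(au)(T_i)\,(bv)(T_{i+1})].
\]
If $\E(bv)(T_{i+1})=0$, the hypothesis and \eqref{eq:norms} give $|\E'uv|\le(2r\theta/\beta)(\E'u^2\,\E'v^2)^{1/2}$. This holds for all $v$ in a subspace of codimension one, so it bounds the second singular value.
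\end{proof}

To prove Lemma \ref{lem:key}, we let the hidden state be a tree of possible futures, all of which lie in $E$. The chain moves to a uniformly chosen child. We choose the law of the tree by a variational problem, which forces the children to be weakly correlated. Deriving a correlation bound by perturbing an extremal inequality follows the treatment of hypercontractivity in \cite{AG}. The use of Grothendieck's theorem in the last step is in the spirit of \cite{ACH}.

Let $\lambda\le p^A$ be the correlation of $(Z_i)$, and put
\[
D:=2^{r+12}r^3,\quad n_i:=D^{i-1},\quad q_i:=2^{i-1},\quad A:=n_r(n_r+6),\quad L:=20p^{-n_r}.
\]
Then $A\le2^{Cr^2}$, and since $p\le1/2$,
\begin{equation}\label{eq:param}
\lambda\,n_rL^{n_r}\le1,\qquad \frac1{q_r}+\sum_{i=2}^r\frac1{q_i}=1.
\end{equation}

\paragraph{Step 1: Random trees.}
An \emph{$r$-tree} is a value of $Z_r$. For $i<r$, an \emph{$i$-tree} is a tuple $T=(z;T^1,\dots,T^D)$, where the root label $z=z(T)$ is a value of $Z_i$ and the children $T^j$ are $(i+1)$-trees. Let $\pi_i$ be the law of the $i$-tree whose root label is distributed as $Z_i$, and in which every other label is drawn independently from the label of its parent by the kernel of the chain. We consider only trees of positive probability.

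A $1$-tree has $n_i$ vertices $v$ at level $i$. Under $\pi_1$, each of their subtrees $T_v$ has law $\pi_i$. Given the labels at levels up to $i$, these subtrees are independent, with laws $\pi_i(\cdot\mid z(T_v))$. Call a $1$-tree \emph{good} if the labels along each branch, from the root to a leaf, form a trajectory in $E$. Given the labels $z_1,\dots,z_i$ leading to a vertex, all the branches through it lie in $E$ with probability at least $\Prob(E\mid z_1,\dots,z_i)^{D^{r-i}}$. This follows from Jensen's inequality by downward induction on $i$. Hence
\begin{equation}\label{eq:good}
\pi_1(\mathrm{good})\ge p^{n_r}.
\end{equation}

\paragraph{Step 2: A variational problem.}
For $2\le i\le r$, consider functions $w_i\ge0$ on $i$-trees, and put $H_i(z):=\pi_i(w_i^{q_i}\mid z)$. The \emph{weight} of a vertex $v$ at level $i\ge2$ is $w_i(T_v)$. For any tree $T$, let $M(T)$ be the product of the weights of its vertices other than the root. We maximize
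\[
J(w):=\frac{S(w)}{\prod_{i=2}^r\max_zH_i(z)},\qquad\text{where }S(w):=\pi_1(\one_{\rm good}M),
\]
subject to $\pi_i(w_i^{q_i})=1$ and $\max H_i\le L$ for all $i$. The feasible set is compact and $\max H_i\ge1$ on it, so a maximizer exists.

Let $w$ be feasible. The function $\bar H_i(z)=\E[H_i(Z_i)\mid Z_{i-1}=z]$ takes values in $[0,L]$ and satisfies $\E|\bar H_i(Z_{i-1})-1|\le\lambda L$. Condition on the labels at levels up to $i-1$ and telescope the resulting product of $n_i$ values of $\bar H_i$. This gives
\[
\pi_1\Big(\prod_{v\text{ at level }i}w_i(T_v)^{q_i}\Big)\le1+n_i\lambda L^{n_i}\le2.
\]
H\"older's inequality with the exponents in \eqref{eq:param} now shows that every set $\mathcal A$ of $1$-trees satisfies
\begin{equation}\label{eq:holder}
\pi_1(\one_{\mathcal A}M)\le2\,\pi_1(\mathcal A)^{1/q_r}.
\end{equation}
In particular $S(w)\le2$. From now on $w$ is a maximizer. Comparing with $w_i\equiv1$ and using \eqref{eq:good}, we get
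\begin{equation}\label{eq:slack}
S(w)\ge p^{n_r},\qquad\max H_i\le2p^{-n_r}=L/10.
\end{equation}
Draw $T_1$ from $\mu_1:=\one_{\rm good}M\pi_1/S(w)$, and let $T_{i+1}$ be a uniformly chosen child of $T_i$. This is a Markov chain, and its root labels always form a trajectory in $E$. Denote the law of $T_i$ by $\mu_i$. By \eqref{eq:holder} and \eqref{eq:slack},
\begin{equation}\label{eq:marg}
\Prob(z(T_i)\in B)\le2p^{-n_r}\,\Prob(Z_i\in B)^{1/q_r}.
\end{equation}

\paragraph{Step 3: Averages over a whole level.}
Let $i\ge2$, let $g$ be a function on $i$-trees with $|g|\le1$, and let $\rho$ be the probability measure $w_i^{q_i}\pi_i$. For $t=\pm(n_iq_i)^{-1/2}$, replace $w_i$ by $w_ie^{tg}/\rho(e^{q_itg})^{1/q_i}$. This multiplies $\max H_i$ by at most $e^{2q_i|t|}\le e^2<10$, so the new weights are feasible. By maximality, $S$ grows by a factor of at most $e^2$.

Put $\Sigma:=\sum_v(g(T_v)-\rho g)$, summed over level $i$. Hoeffding's lemma gives $\rho(e^{q_itg})\le\exp(q_it\rho g+q_i^2t^2/2)$. Therefore
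\[
\mu_1(e^{t\Sigma})\le e^2\exp(n_iq_it^2/2)=e^{5/2}.
\]
Average over the two signs of $t$ and use $\cosh x\ge1+x^2/2$. This yields $\mu_1(\Sigma^2)\le23n_iq_i$. As $\E[g(T_i)\mid T_1]=\rho g+\Sigma/n_i$, we obtain
\begin{equation}\label{eq:level}
\Var\big(\E[g(T_i)\mid T_1]\big)\le23q_i/D^{i-1}.
\end{equation}

\paragraph{Step 4: Siblings are conditionally independent.}
We show that, under each $\mu_i$ with $i<r$, the law of the $D$ children is a mixture of i.i.d.\ laws. This is the reason for doubling $q_i$ at each level. We need two more consequences of maximality.

First, there is a function $\kappa_i\ge0$ such that
\begin{equation}\label{eq:first}
\mu_i(T)=\kappa_i(z(T))\,w_i(T)^{q_i}\pi_i(T)\qquad(2\le i\le r).
\end{equation}
To see this, replace $w_i$ by $w_ie^{tg}/\rho(e^{q_itg}\mid z)^{1/q_i}$ wherever $H_i(z)>0$. This leaves $H_i$ unchanged. So the derivative of $\log S$ at $t=0$, which is $n_i\mu_i(g-\rho(g\mid z))$, vanishes for every $g$. Thus $\mu_i$ and $\rho$ have the same conditional laws given the root label, which is \eqref{eq:first}.

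Second, we have the following.
\begin{quote}
$(*)$ If all the vertices of weight zero in a good $1$-tree lie on one branch, then there are no such vertices.
\end{quote}
Otherwise, let $I$ be the set of their levels. For $j\in I$, raise $w_j$ on the corresponding subtree from $0$ to $s^{1/q_j}$. Then $S$ increases by at least a positive multiple of $s^{\sum_{j\in I}1/q_j}$, and this exponent is less than one. Both $\pi_j(w_j^{q_j})$ and $\max H_j$ change by $O(s)$. For small $s$, the renormalized weights are feasible and have a larger value of $J$, a contradiction.

Define \emph{branch products} recursively. On $r$-trees, they are all the nonnegative functions. On $i$-trees with $i<r$, they are the functions
\[
\varphi(z;T^1,\dots,T^D)=a_\varphi(z)\prod_{j=1}^D\varphi_z(T^j),
\]
where $a_\varphi\ge0$ and each $\varphi_z$ is a branch product. Let $\calK_i$ be the set of finite sums of branch products on $i$-trees. It is closed under products, and it contains the nonnegative functions of the root label. Also $\one_{\rm good}\in\calK_1$.

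Call an $i$-tree $T$ \emph{extendable} if it occurs as a subtree of a good $1$-tree in which every vertex outside $T$, apart from the ancestors of $T$, has positive weight. We claim that for every $i$,
\begin{equation}\label{eq:cone}
\mu_i=k_iM^{q_i}\pi_i\quad\text{for some $k_i\in\calK_i$ that is positive only on extendable trees.}
\end{equation}
For $i=1$, take $k_1=\one_{\rm good}/S(w)$. Assume \eqref{eq:cone} for some $i<r$, and write $k_i=\sum_\varphi\varphi$. On $(i+1)$-trees, define
\[
\beta_z(T):=\frac{\Prob(Z_{i+1}=z(T)\mid Z_i=z)}{\Prob(Z_{i+1}=z(T))},\qquad\nu_{\varphi,z}:=\beta_z\varphi_z\,(w_{i+1}M)^{q_i}\pi_{i+1}.
\]
Then
\begin{equation}\label{eq:mixture}
\mu_i(z;T^1,\dots,T^D)=\sum_\varphi\Prob(Z_i=z)\,a_\varphi(z)\prod_{j=1}^D\nu_{\varphi,z}(T^j),
\end{equation}
which is the desired mixture at level $i$. Write $|\nu|$ for the total mass of $\nu$. Summing out $z$ and all but one child gives
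\[
\mu_{i+1}=k'(w_{i+1}M)^{q_i}\pi_{i+1},\qquad k':=\sum_{\varphi,z}\Prob(Z_i=z)\,a_\varphi(z)\,|\nu_{\varphi,z}|^{D-1}\beta_z\varphi_z\in\calK_{i+1}.
\]
Suppose that $k'(T)>0$. Choose a pair $(\varphi,z)$ whose term is positive at $T$, and a tree $T'$ with $\nu_{\varphi,z}(T')>0$. All the vertices of $T'$ have positive weight. The $i$-tree $(z;T,T',\dots,T')$ has positive probability and $k_i>0$, so it is extendable. Hence $T$ is extendable. If also $M(T)>0$, then $(*)$ shows that $w_{i+1}(T)>0$.

Now compare the last display with \eqref{eq:first}. Since $q_{i+1}=2q_i$, we find
\[
\kappa_{i+1}w_{i+1}^{q_i}=k'M^{q_i}.
\]
Indeed, this follows by cancellation where $w_{i+1}>0$, and we have just shown that both sides vanish where $w_{i+1}=0$. Squaring gives $\kappa_{i+1}\mu_{i+1}=(k')^2M^{q_{i+1}}\pi_{i+1}$. So \eqref{eq:cone} holds at level $i+1$, with $k_{i+1}=(k')^2/\kappa_{i+1}$ where $\kappa_{i+1}>0$, and $k_{i+1}=0$ elsewhere. This completes the induction, and \eqref{eq:mixture} holds for all $i<r$.

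\paragraph{Step 5: The gap.}
By \eqref{eq:mixture}, the values of any function $u$ on two siblings have nonnegative covariance. Hence, for every $j<r$,
\[
\Var\big(\E[u(T_{j+1})\mid T_j]\big)\ge D^{-1}\Var u(T_{j+1}).
\]
Apply this $i-2$ times, starting from the function $\E[g(T_i)\mid T_{i-1}]$. Together with \eqref{eq:level}, it gives
\[
\Var\big(\E[g(T_i)\mid T_{i-1}]\big)\le D^{i-2}\Var\big(\E[g(T_i)\mid T_1]\big)\le23q_r/D\qquad(|g|\le1).
\]
Apply (F3) to the map $g\mapsto\E[g(T_i)\mid T_{i-1}]-\E g(T_i)$, obtaining a probability vector $\sigma_i$. Put $O_i:=\{T:\sigma_i(T)\le2r\mu_i(T)\}$ for $i\ge2$, and let $O_1$ contain all states. Then $\mu_i(O_i)\ge1-1/(2r)$. So Lemma \ref{lem:clean} applies with $\beta=1/2$ and $\theta^2=92rq_r/D\le1/(64r^2)$.

The conditioned chain has correlation at most $4r\theta\le1/2$. Its root labels $Z_i':=z(T_i)$ satisfy (a). Conditioning multiplies probabilities by at most $4$. If $\Prob(Z_i\in B)\le p^A$, then \eqref{eq:marg} and $q_r\le n_r$ give $\Prob(Z_i'\in B)\le8p^{A/q_r-n_r}\le8p^6<1/3$. This is (b).\qed

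\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Throughout this appendix, $N:=\gamma n$. Call $\F$ \emph{$K_0$-discretizable}, where $K_0\ge1$, if the following holds for every Markov dataset with $N\ge2$ and every $\alpha\in(0,1/2]$, with
\[
\Delta:=K_0\log(N/\alpha)/N.
\]
There is a nonrandom $\calN\subseteq\F$ with $\log|\calN|\le N\Delta$ such that, with probability at least $1-\alpha$, each $f\in\F$ has some $g\in\calN$ with $(P+P_n)(f\triangle g)\le\Delta$.

\begin{lemma}\label{lem:disc}
If $\tau=\tau(\F)<\infty$, then $\F$ is $2^{C(\tau+1)^2}$-discretizable.
\end{lemma}
\begin{proof}
Let $r=\tau+2$, and take $A$ from Lemma \ref{lem:key}. Put
\[
p:=\alpha N^{-r},\qquad s:=\lceil A\log(1/p)/\gamma\rceil\ge1/\gamma,\qquad\epsilon:=p^A/N.
\]
We claim that with probability at least $1-\alpha$, every set $B=f\setminus g$ with $f,g\in\F$ and $P(B)\le\epsilon$ contains $X_t$ for fewer than $2rs$ times $t$.

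Suppose not. For any such $B$, at most $n\epsilon/p^A\le s$ times have $P^t(B)>p^A$. So with probability at least $\alpha$, there are such a set $B$ and at least $(2r-1)s$ times with $X_t\in B$ and $P^t(B)\le p^A$. Draw $r$ times uniformly and independently. Each draw has fewer than $2s$ times within distance less than $s$ of it. So with probability at least $(s/n)^r\ge N^{-r}$, all the draws are among the times just described and are pairwise at least $s$ apart.

By averaging, there are fixed times $t_1<\dots<t_r$, at least $s$ apart, for which the following event $E$ has probability at least $p$: some $f\setminus g$ contains every $X_{t_i}$ and has $P^{t_i}(f\setminus g)\le p^A$ for every $i$. By \eqref{eq:cor}, the chain $(Z_{t_i})$ has correlation at most $e^{-\gamma s}\le p^A$.

Lemma \ref{lem:key} now gives a dataset $\phi_{t_i}(Z_i')$ of length $r$ with gap $1/2$. Let $P'$ be its average law. Each of its trajectories lies in some $f\setminus g$ with $P'(f\setminus g)\le1/3$. Both $f$ and $g^c$ contain the trajectory, and
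\[
P'(f)+P'(g^c)\le1+P'(f\setminus g)\le4/3.
\]
So one of them has measure at most $2/3$. We have found a trap of length $r>\tau$, and this contradiction proves the claim.

Let $\calN$ be an $\epsilon$-net of $\F$ in $L_1(P)$ given by (F1). By \eqref{eq:vc}, $\log|\calN|\le Cr^2A\log(N/\alpha)$. On the event of the claim, each $f$ has some $g\in\calN$ with
\[
(P+P_n)(f\triangle g)\le\epsilon+4rs/n\le Cr^2A\log(N/\alpha)/N.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:closure}
Let $\F$ be $K_0$-discretizable, and let $\calB$ be a finite set of maps $\{0,1\}^k\times\calY\to\{0,1\}$. The class of functions $\Phi(f_1(x),\dots,f_k(x),y)$, with $\Phi\in\calB$ and $f_j\in\F$, is $(kK_0+\log|\calB|)$-discretizable.
\end{lemma}
\begin{proof}
The $x$-coordinates of a Markov dataset form a Markov dataset with the same gap. Take its net $\calN$ and replace each $f_j$ by its approximation. There are at most $|\calB||\calN|^k$ resulting functions, and the $k$ errors add.
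\end{proof}

\begin{lemma}\label{lem:bounds}
If $\F$ is $K_0$-discretizable, then \eqref{eq:sym} and \eqref{eq:fast} hold with $K=CK_0$.
\end{lemma}
\begin{proof}
Take the net for $\alpha/2$, apply \eqref{eq:bern} to each of its members, and use a union bound. With probability at least $1-\alpha$,
\begin{equation}\label{eq:rel}
|P_nf-Pf|\le C\big(\sqrt{\Delta\,Pf}+\Delta\big)\qquad\text{for all }f\in\F.
\end{equation}
Solving this quadratic inequality in $\sqrt{Pf}$ gives \eqref{eq:fast}.

Let $\F_0=\F\cup\{\emptyset\}$. By Lemma \ref{lem:closure}, the class of sets $f\triangle g$ with $f,g\in\F_0$ is $CK_0$-discretizable. Apply \eqref{eq:rel} to it with $\alpha=1/N$. For a suitable $\Delta'=CK_0(\log N)/N$, we get an event $\Omega$ of probability at least $1-1/N\ge1/2$ on which
\begin{equation}\label{eq:iso}
|(P_n-P)(f\triangle g)|\le\tfrac12P(f\triangle g)+\Delta'\qquad\text{for all }f,g\in\F_0.
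\end{equation}
Let $\calM$ be a maximal subset of $\F_0$ that contains $\emptyset$ and satisfies $\sigma_{fg}^2:=P(f\triangle g)\ge4\Delta'$ for all distinct $f,g\in\calM$. Put $\xi_f:=\one_\Omega(P_n-P)f$. By maximality and \eqref{eq:iso},
\begin{equation}\label{eq:approx}
\E\|P_n-P\|_\F\le\E\max_{f\in\calM}|\xi_f|+11\Delta'+1/N.
\end{equation}
On $\Omega$, distinct $f,g\in\calM$ satisfy $\sigma_{fg}^2/4\le P_n(f\triangle g)\le2\sigma_{fg}^2$. In particular $|\xi_f-\xi_g|\le3\sigma_{fg}^2$ always. Together with \eqref{eq:bern}, this shows that
\[
\Prob(|\xi_f-\xi_g|>u)\le2\exp\big(-Nu^2/(64\sigma_{fg}^2)\big)\qquad\text{for all }u>0.
\]
For any fixed sample in $\Omega$, the Gaussian process $\Gamma_f=n^{-1}\sum_tg_tf(X_t)$ has $\Var(\Gamma_f-\Gamma_g)\ge\sigma_{fg}^2/(4n)$. Since $\xi_\emptyset=0$, (F2) gives
\[
\E\max_{f\in\calM}|\xi_f|\le C\sqrt{n/N}\;\E_{(g_t)}\sup_{f\in\F}|\Gamma_f|.
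\]
Average the right side over the samples in $\Omega$. As $\Prob(\Omega)\ge1/2$, the left side is at most $2C\gamma^{-1/2}G_n(\F)$. With \eqref{eq:approx}, this proves \eqref{eq:sym}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Lemmas \ref{lem:disc} and \ref{lem:bounds} give \eqref{eq:sym} and \eqref{eq:fast}. If $N\ge K^4$, then $K(\log N)/N\le C/\sqrt N$, and the upper bound in \eqref{eq:rate} follows.

For the lower bound, note that $N\ge d$ by \eqref{eq:vc}. Form $m=\lfloor d/2\rfloor$ disjoint pairs in a shattered set, and split time into $m$ intervals of lengths $l_j\le\lceil n/m\rceil$. In interval $j$, start from a fresh uniform point of pair $j$. At each step, redraw the point with probability $\gamma$ and keep it otherwise. This dataset has gap $\gamma$.

Let $S_j$ be the difference between the numbers of visits to the two points of pair $j$. A set that contains exactly one most visited point of each pair has deviation $\sum_j|S_j|/(2n)$. Given the redraw times, $S_j$ is a sum of run lengths with independent signs. The expected number of runs is at most $1+\gamma l_j$. The inequalities of Khintchine, Cauchy--Schwarz and Jensen give $\E|S_j|\ge cl_j/\sqrt{1+\gamma l_j}\ge cl_j\sqrt{d/N}$. Summing over $j$ completes the proof.
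\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We may assume that $\F$ is closed under complements, since adding them changes neither $\tau$ nor $U_n$. If the VC dimension is infinite, independent uniform samples from large shattered sets show that $U_n=1$. So assume that it is finite.

Fix $n$ and $\gamma<1$. Put $\beta=4^{-n}/2$, and choose an integer $s$ such that $\theta:=2^{-s}$ satisfies $2n\theta/\beta\le1-\gamma$. Let $\delta>0$ be small, and put $\eta=\delta^2/(10s)$. Take a trap of very large length $R$, with average law $P$. By (F1), the sets of $\F$ with measure at most $2/3$ contain an $\eta$-net whose size is bounded by a number $M$ independent of $R$. So there is a fixed $g$ with $P(g)\le2/3$ such that, with probability at least $1/M$, the trajectory lies in some $f\in\F$ with $P(f\setminus g)\le\eta$.

At least $R/9$ times satisfy $P^t(g)\le3/4$. Keep every $s$-th of them, and form from these $J\ge R/(10sn)$ consecutive blocks of $n$ times. Let $P^{(j)}$ be the average law in block $j$. Let $E_j$ be the event that the samples of block $j$ lie in some $f\in\F$ with $P^{(j)}(f\setminus g)\le\delta$.

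If $P(f\setminus g)\le\eta$, the average of $P^{(j)}(f\setminus g)$ over $j$ is at most $\delta^2$. Hence, with probability at least $1/M$, the fraction of the events $E_j$ that occur is at least $1-\delta$. By \eqref{eq:cor}, this fraction has variance at most $3/J$. For large $R$, its mean is therefore at least $1-2\delta$. Fix a block with $\Prob(E_j)\ge1-2\delta$.

This block is a Markov dataset with correlation at most $\theta$. By \eqref{eq:cor} and induction, all its samples avoid $g$ with probability at least $4^{-n}-n\theta\ge\beta$. Apply Lemma \ref{lem:clean} to the states whose samples lie outside $g$. We obtain a dataset of length $n$ with gap $\gamma$, whose average law $P'$ has $P'(g)=0$. Conditioning multiplies probabilities by at most $2/\beta$. So with probability at least $1-4\delta/\beta$, its trajectory lies in some $f\in\F$ with $P'(f)=P'(f\setminus g)\le2\delta/\beta$. Letting $\delta\to0$ gives $U_n(\F,\gamma)=1$.
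\end{proof}

\section{Proof of Theorem \ref{thm:stat}}\label{app:stat}
We thin the paths of Example \ref{ex:paths} so that any $k$ of their points nearly determine their positions along the path. A stationary chain with a gap cannot keep moving in one direction through these positions.

\paragraph{The class and the lower bound.}
For every large $l$ there is a set $I_l\subseteq\{1,\dots,l\}$ with $|I_l|\ge\frac12l^{1-3/k}$ that contains at most $k^3$ translates of any $k$-element set of integers. To see this, include each integer independently with probability $l^{-3/k}$. The size bound holds with probability tending to one. Among more than $k^3$ translates, $k$ are pairwise disjoint. There are at most $l^{2k}$ configurations of $k$ disjoint translates, and each is included with probability $l^{-3k}$.

Let $\F_k$ consist of the sets $\omega(I_l)$, where $l$ is large and $\omega:\{1,\dots,l\}\to\mathsf G_l$ is a non-backtracking path. The stationary walk on $\mathsf G_n$ gives, as in Example \ref{ex:paths},
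\[
U_n^{\rm st}(\F_k)\ge\frac9{16}\cdot\frac{|I_n|}n\ge\frac14n^{-3/k}.
\]

\paragraph{The upper bound.}
Fix a stationary dataset with gap $1/2$. A \emph{block} is a run of consecutive samples. Summing covariances with \eqref{eq:cor} gives the following fact.
\begin{quote}
$(**)$ Let $\psi$ be a vector-valued function of a block with $\|\psi\|_2^2\le V$. Its average over $J$ consecutive disjoint blocks is at expected Euclidean distance at most $\sqrt{3V/J}$ from its mean.
\end{quote}
Put
\[
m:=\lfloor n^{1/(4k^2)}\rfloor,\qquad L:=k^4m^k,\qquad M:=2Lm+1,\qquad b:=Lm^3.
\]
A \emph{short block} has length $m$. A \emph{long block} has length $b$ and consists of $Lm^2$ short blocks. Call a point \emph{light} if its $P$-measure is at most $1/m$. There are at most $m$ other points, and by $(**)$ they contribute at most $\sqrt{3m/n}$ to $\E\|P_n-P\|_{\F_k}$.

A \emph{match} of a block consists of an index $l$, positions $j_1<\dots<j_k$ in $I_l$, and a non-backtracking path $\sigma:\{j_1,j_1+1,\dots,j_k\}\to\mathsf G_l$ such that every $\sigma(j_i)$ occurs in the block. By the girth condition, the ordered points $\sigma(j_i)$ determine $l$, the differences $j_i-j_1$, and the path up to translation. So a block of length $h$ has at most $k^3h^k$ matches. We say that the block \emph{shows} the pairs $(l,j_i)$ of its matches. A short block shows at most $L$ pairs.

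Order all pairs $(l,j)$ lexicographically. Cut them greedily into at most $M$ nonrandom intervals, called \emph{cells}, such that each cell either is a singleton or contains in expectation at most $1/m$ pairs shown by a short block. For a long block $W$, define two quantities.
\begin{itemize}
\item $\zeta(W)$ is the maximum, over the cells that are not singletons, of the fraction of its short blocks that show a pair in the cell.
\item $\chi(W)$ is the average, over its short blocks, of the largest relative frequency of a light point in that short block.
\end{itemize}
By $(**)$, we have $\E\zeta\le1/m+\sqrt{3/m^2}\le3/m$ and $\E\chi\le1/m+\sqrt{3/m}\le3/\sqrt m$.

The cells cut each path $\omega:\{1,\dots,l\}\to\mathsf G_l$ into at most $M$ \emph{pieces}, which are its restrictions to intervals of positions. If a piece $e$ is also a restriction of the path in some match of $W$, let $\psi_e(W)$ be the fraction of the samples of $W$ that are light and lie on $e$ at a position in $I_l$. Otherwise let $\psi_e(W)=0$. Each match accounts for at most $M$ pieces. So the vector $\psi(W)$, indexed by all pieces of all paths, has $\|\psi(W)\|_2^2\le Mk^3b^k$.

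Let $B=\omega(I_l)$, and let $u_B(W)$ be the fraction of the samples of $W$ that are light and lie in $B$. We claim that
\begin{equation}\label{eq:pieces}
0\le u_B(W)-\sum_{e\text{ a piece of }\omega}\psi_e(W)\le k\chi(W)+2\zeta(W).
\end{equation}
The first inequality holds because the pieces have disjoint images. For the second, the short blocks with fewer than $k$ distinct points of $B$ contribute at most $k\chi(W)$. If there is any other short block, then $W$ has a match along $\omega$ whose ends are the smallest and largest $j\in I_l$ for which $\omega(j)$ occurs in $W$. A light sample in $B$ is then counted in the sum, unless its position lies in one of the at most two non-singleton cells that contain these ends. A short block with at least $k$ distinct points of $B$ shows the positions of all of them. So the remaining uncounted samples contribute at most $2\zeta(W)$. This proves \eqref{eq:pieces}.

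The right side of \eqref{eq:pieces} does not depend on $B$. Split the dataset into $\lfloor n/b\rfloor$ long blocks and a remainder, and apply $(**)$ to $\psi$. We obtain
\[
\E\|P_n-P\|_{\F_k}\le\sqrt{\frac{3m}n}+\frac bn+2\Big(\frac{3k}{\sqrt m}+\frac6m\Big)+M\sqrt{\frac{3Mk^3b^k}{\lfloor n/b\rfloor}}.
\]
Here $M^3b^{k+1}=O_k(m^{(k+1)(k+6)})$, while $n\ge m^{4k^2}$ and $k\ge7$. So the whole expression is $O_k(m^{-1/2})=O_k(n^{-1/(8k^2)})$.\qed

\end{document}
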